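\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PD}[1]{\mathbb{S}^{#1}_{++}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title[Distance between positive definite matrices via singular values]{Distance between positive definite matrices of different dimensions via singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ and $B$ be real symmetric or complex Hermitian positive definite matrices of sizes $m\le n$, regarded as ellipsoids centered at the origin in nested coordinate spaces. Lim, Sepulchre, and Ye proved that the Riemannian distance from $A$ to the $m$-dimensional ellipsoids inside $B$ equals the distance from $B$ to the $n$-dimensional ellipsoids around $A$, and they computed the common value. We give a simpler proof. The two distances come from a single minimization problem, posed once for a rectangular matrix and once for its adjoint. A singular value decomposition and the concavity of the logarithm solve this problem, with no block elimination and no comparison theorem for eigenvalues.
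\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The affine-invariant Riemannian metric on the cone $\PD{n}$ of $n\times n$ positive definite matrices has the distance function
\begin{equation}\label{eq:delta2}
\delta_2(A,B)=\Bigl[\sum\nolimits_{j=1}^n\log^2\lambda_j(A^{-1}B)\Bigr]^{1/2};
\end{equation}
see \cite[Chapter~6]{Bhatia}. It is a standard tool in imaging \cite{Pennec} and covariance estimation \cite{Smith}, but it only compares matrices of equal size. Lim, Sepulchre, and Ye \cite{LSY} removed this restriction, guided by a construction for subspaces in \cite{YeLim}. Identifying a positive definite matrix with an ellipsoid centered at the origin, and the smaller space with the first coordinates of the larger, they proved the following.
\begin{quote}
\emph{Let $A\in\PD{m}$ and $B\in\PD{n}$ with $m\le n$. The least distance that one must move $A$ to bring its ellipsoid inside that of $B$ is also the least distance that one must move $B$ to bring its ellipsoid around that of $A$.}
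\end{quote}
They also gave a closed formula for this number.

The proof in \cite{LSY} evaluates the two distances separately and finds that the answers agree. Each evaluation has its own reduction to a normal form by block congruences, its own lower bound, and its own minimizer. Both use simultaneous diagonalization and the monotonicity of eigenvalues in the semidefinite order. The second also uses a Schur complement and the Cauchy interlacing inequalities.

We will show that there is only one quantity to evaluate. Containment of the two ellipsoids means that a certain $n\times m$ matrix $C$ is a contraction. Moving $B$ multiplies $C$ on the left by a positive definite matrix, and moving $A$ does the same to $C^*$. The least cost of making a matrix a contraction in this way depends only on its nonzero singular values, and $C$ and $C^*$ have the same ones. This explains the equality. The cost itself is read off from the diagonal entries of a matrix logarithm, so we never compare the ordered eigenvalues of two matrices. No result of \cite{LSY} is used.

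Among later works, the closest is that of Liu and Ye \cite[Section~6]{LiuYe}, who extend the equality to a number of divergences and prove uniqueness of the corresponding nearest points. We treat only $\delta_2$, and claim no novelty for the uniqueness that our proof yields. Cai and Lim \cite{CaiLim} prove an analogous equality for probability measures. Ferreira et al.\ \cite[Proposition~6]{FGGL} compute the $\delta_2$-projection onto $\{X:\alpha I\preceq X\}$, which is essentially the first of the two distances above, again by monotonicity of eigenvalues.

Our ingredients are classical. The singular values of $C$ are generalized singular values in the sense of Van Loan \cite{VanLoan}. Solving a nearness problem by truncating a spectrum is an old strategy, treated systematically in \cite{Wang}. Bounding a Frobenius norm by diagonal entries in a well-chosen basis is the device used in \cite{Higham} to find the nearest positive semidefinite matrix. What we contribute is the reduction of both distances to one problem for $C$ and $C^*$, and the resulting short proof.

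\subsection*{Notations and terminologies}

The field $\F$ is $\mathbb{R}$ or $\mathbb{C}$, and $M^*$ is the conjugate transpose of $M$. Positive definite matrices are understood to be Hermitian (symmetric, if $\F=\mathbb{R}$), and $A\preceq B$ means that $x^*Ax\le x^*Bx$ for all $x$. Real eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\lVert\cdot\rVert_2$ for the Euclidean norm and its operator norm, and call $M$ a \emph{contraction} if $\lVert M\rVert_2\le1$. The Frobenius norm of a $p\times p$ matrix satisfies $\lVert M\rVert_F^2=\sum_{i,j}\lvert u_i^*Mu_j\rvert^2$ for every orthonormal basis $u_1,\dots,u_p$. Powers and logarithms of positive definite matrices are defined by the spectral theorem.

\section{Singular values and logarithms}\label{sec:prelim}

We need two standard facts. For the first, see \cite[Sections~2.6 and~5.6]{HJ}.

\begin{theorem}[Singular value decomposition]\label{thm:svd}
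Let $C\in\F^{p\times q}$ have rank $r$. There are orthonormal bases $u_1,\dots,u_p$ of $\F^p$ and $v_1,\dots,v_q$ of $\F^q$, and numbers $\sigma_1\ge\dots\ge\sigma_r>0$, such that
\[
C=\sum\nolimits_{j=1}^r\sigma_ju_jv_j^*.
\]
The $\sigma_j^2$ are the nonzero eigenvalues of $C^*C$. The matrices $C$ and $C^*$ have the same nonzero singular values $\sigma_j$, and $\lVert C\rVert_2=\lVert C^*\rVert_2=\sigma_1$ if $C\ne0$.
\end{theorem}

\begin{lemma}[Jensen's inequality]\label{lem:jensen}
If $X\in\PD{p}$ and $u\in\F^p$ is a unit vector, then
\[
u^*(\log X)u\le\log(u^*Xu).
\]
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_p$ be orthonormal eigenvectors of $X$ with eigenvalues $\xi_1,\dots,\xi_p$. The weights $t_i=\lvert z_i^*u\rvert^2$ sum to $1$, and the claim reads $\sum_i t_i\log\xi_i\le\log\sum_i t_i\xi_i$. This is the concavity of $\log$.
\end{proof}

\section{Containment of ellipsoids and contractions}\label{sec:contain}

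The ellipsoid of $G\in\PD{n}$ is $\E_G\coloneqq\{x\in\F^n:x^*Gx\le1\}$. For $m\le n$, we embed $\F^m$ in $\F^n$ by the matrix
\[
J\coloneqq\begin{bmatrix}I_m\\0\end{bmatrix}\in\F^{n\times m},
\]
so that $G_{11}\coloneqq J^*GJ$ is the leading $m\times m$ block of $G$. Containment has the following familiar descriptions.

\begin{lemma}\label{lem:contain}
Let $H=R^*R$ and $G=S^*S$, where $R\in\F^{m\times m}$ and $S\in\F^{n\times n}$ are nonsingular. Then
\[
J\E_H\subseteq\E_G\quad\Longleftrightarrow\quad G_{11}\preceq H\quad\Longleftrightarrow\quad\lVert SJR^{-1}\rVert_2\le1.
\]
\end{lemma}
\begin{proof}
Each condition says that $\lVert SJx\rVert_2\le\lVert Rx\rVert_2$ for all $x\in\F^m$: the first by homogeneity, the second by squaring, and the third by the substitution $y=Rx$.
\end{proof}

\section{The distance between ellipsoids of different dimensions}\label{sec:dist}

\begin{definition}[\cite{LSY}]
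For $m\le n$, $A\in\PD{m}$, and $B\in\PD{n}$, let
\[
\Omega_+(A)\coloneqq\{G\in\PD{n}:G_{11}\preceq A\},\qquad
\Omega_-(B)\coloneqq\{H\in\PD{m}:B_{11}\preceq H\}.
\]
\end{definition}

By Lemma~\ref{lem:contain}, these describe the $n$-dimensional ellipsoids around $\E_A$ and the $m$-dimensional ellipsoids inside $\E_B$. As usual, $\delta_2(P,\Omega)\coloneqq\inf_{Q\in\Omega}\delta_2(P,Q)$. The result to be proved is \cite[Theorem~4.2]{LSY}.

\begin{theorem}[Lim--Sepulchre--Ye]\label{thm:main}
Let $m\le n$ be positive integers, $A\in\PD{m}$, and $B\in\PD{n}$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $A^{-1}B_{11}$, and let $k$ be the number of them that exceed $1$. Then
\begin{equation}\label{eq:main}
\delta_2\bigl(A,\Omega_-(B)\bigr)=\delta_2\bigl(B,\Omega_+(A)\bigr)
=\Bigl[\sum\nolimits_{j=1}^m\max\{0,\log\lambda_j\}^2\Bigr]^{1/2}
=\Bigl[\sum\nolimits_{j=1}^k\log^2\lambda_j\Bigr]^{1/2}.
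\end{equation}
Each of the two infima is attained at exactly one point.
\end{theorem}

Before turning to the proof, we point out a misprint. The June 2018 arXiv version of \cite{LSY} has $\min\{0,\log\lambda_j\}$ where \eqref{eq:main} has $\max\{0,\log\lambda_j\}$. The maximum is what is meant: it agrees with the second formula in their statement and with the minimizers in their proof. For instance, if $m=n=1$, $A=1$, and $B=e$, then $\Omega_-(B)=[e,\infty)$ is at distance $1$ from $A$, whereas the minimum would give $0$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The cost of making a matrix a contraction}

For any $C\in\F^{p\times q}$, let
\[
\mu(C)\coloneqq\inf\{\lVert\log X\rVert_F:X\in\PD{p},\ \lVert XC\rVert_2\le1\}.
\]

\begin{lemma}\label{lem:cost}
If $\sigma_1,\dots,\sigma_k$ are the singular values of $C$ that exceed $1$, then
\[
\mu(C)^2=\sum\nolimits_{j=1}^k\log^2\sigma_j,
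\]
and the infimum is attained at exactly one $X$.
\end{lemma}
\begin{proof}
Take $u_j$ and $v_j$ from Theorem~\ref{thm:svd}, and suppose that $X\in\PD{p}$ and $\lVert XC\rVert_2\le1$. For $j\le k$ we have $\sigma_j\,u_j^*Xu_j=u_j^*XCv_j\le1$, so Lemma~\ref{lem:jensen} gives
\[
u_j^*(\log X)u_j\le-\log\sigma_j<0.
\]
These are $k$ of the entries of $\log X$ in the orthonormal basis $u_1,\dots,u_p$. Hence
\[
\lVert\log X\rVert_F^2\ge\sum\nolimits_{j=1}^k\log^2\sigma_j,
\]
with equality exactly when these entries equal $-\log\sigma_j$ and all others vanish, that is, when $X$ is
\begin{equation}\label{eq:X0}
X_0\coloneqq\sum\nolimits_{j\le k}\sigma_j^{-1}u_ju_j^*+\sum\nolimits_{j>k}u_ju_j^*.
\end{equation}
Finally, $X_0C=\sum_{j=1}^r\min\{1,\sigma_j\}\,u_jv_j^*$ is indeed a contraction.
\end{proof}

\subsection{Both distances at once}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $C\coloneqq B^{1/2}JA^{-1/2}$. The matrix $C^*C=A^{-1/2}B_{11}A^{-1/2}$ is similar to $A^{-1}B_{11}$, so the nonzero singular values of both $C$ and $C^*$ are $\sqrt{\lambda_1},\dots,\sqrt{\lambda_m}$.

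Every $G\in\PD{n}$ and every $H\in\PD{m}$ can be written uniquely as
\begin{equation}\label{eq:param}
G=B^{1/2}X^2B^{1/2},\qquad H=A^{1/2}Y^{-2}A^{1/2},
\end{equation}
with $X\in\PD{n}$ and $Y\in\PD{m}$. Since $B^{-1}G$ is similar to $X^2$ and $A^{-1}H$ is similar to $Y^{-2}$, formula \eqref{eq:delta2} gives
\[
\delta_2(B,G)=2\lVert\log X\rVert_F,\qquad\delta_2(A,H)=2\lVert\log Y\rVert_F.
\]
Lemma~\ref{lem:contain}, with $(R,S)=(A^{1/2},XB^{1/2})$ and then with $(R,S)=(Y^{-1}A^{1/2},B^{1/2})$, gives
\[
G\in\Omega_+(A)\iff\lVert XC\rVert_2\le1,\qquad
H\in\Omega_-(B)\iff\lVert CY\rVert_2\le1.
\]
As $\lVert CY\rVert_2=\lVert YC^*\rVert_2$, it follows that
\[
\delta_2\bigl(B,\Omega_+(A)\bigr)=2\mu(C),\qquad\delta_2\bigl(A,\Omega_-(B)\bigr)=2\mu(C^*).
\]
By Lemma~\ref{lem:cost}, each is attained at exactly one point and equals
\[
2\Bigl[\sum\nolimits_{j=1}^k\log^2\sqrt{\lambda_j}\Bigr]^{1/2}=\Bigl[\sum\nolimits_{j=1}^k\log^2\lambda_j\Bigr]^{1/2}.\qedhere
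\]
\end{proof}

The proof also identifies the nearest points. If $C=\sum_{j=1}^m\sqrt{\lambda_j}\,u_jv_j^*$ is a singular value decomposition, then \eqref{eq:X0}, applied to $C$ and to $C^*$, and \eqref{eq:param} show that they are
\[
G_0=B-\sum_{j=1}^k(1-\lambda_j^{-1})\,B^{1/2}u_ju_j^*B^{1/2},\qquad
H_0=A+\sum_{j=1}^k(\lambda_j-1)\,A^{1/2}v_jv_j^*A^{1/2}.
\]
Thus the left singular vectors tell us how to enlarge $\E_B$, and the right singular vectors how to shrink $\E_A$.

\begin{thebibliography}{99}

\bibitem{Bhatia}
R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, Princeton, NJ, 2007.

\bibitem{CaiLim}
Y.~Cai and L.-H.~Lim, Distances between probability distributions of different dimensions, arXiv:2011.00629, 2020.

\bibitem{FGGL}
O.~P.~Ferreira, M.~L.~N.~Gon\c{c}alves, A.~M.~Gonz\'alez, and M.~S.~Louzeiro, Projected gradient method on Hadamard manifolds, arXiv:2609.00540, 2026.

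\bibitem{Higham}
N.~J.~Higham, Computing a nearest symmetric positive semidefinite matrix, \emph{Linear Algebra Appl.} 103 (1988), 103--118.

\bibitem{HJ}
R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, Cambridge, 2013.

\bibitem{LSY}
L.-H.~Lim, R.~Sepulchre, and K.~Ye, Geometric distance between positive definite matrices of different dimensions, \emph{IEEE Trans. Inform. Theory} 65 (2019). Numbering and descriptions here refer to arXiv:1806.01428, June 2018.

\bibitem{LiuYe}
P.~Liu and K.~Ye, Bundle-based similarity measurement for positive semidefinite matrices, arXiv:2312.13721, 2023.

\bibitem{Pennec}
X.~Pennec, P.~Fillard, and N.~Ayache, A Riemannian framework for tensor computing, \emph{Int. J. Comput. Vis.} 66 (2006), 41--66.

\bibitem{Smith}
S.~T.~Smith, Covariance, subspace, and intrinsic Cram\'er--Rao bounds, \emph{IEEE Trans. Signal Process.} 53 (2005), 1610--1630.

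\bibitem{VanLoan}
C.~F.~Van Loan, Generalizing the singular value decomposition, \emph{SIAM J. Numer. Anal.} 13 (1976), 76--83.

\bibitem{Wang}
R.~T.~Wang, Matrix nearness problems via Lie algebra, arXiv:2611.28046, 2026.

\bibitem{YeLim}
K.~Ye and L.-H.~Lim, Schubert varieties and distances between subspaces of different dimensions, \emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 1176--1197.

\end{thebibliography}

\end{document}
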